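\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[T1]{fontenc}
\usepackage{fullpage}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\run}{\operatorname{run}}
\newcommand{\ICG}{\mathrm{IC_G}}
\newcommand{\ICR}{\mathrm{IC_R}}
\newcommand{\AG}{\mathrm{A_G}}
\newcommand{\AR}{\mathrm{A_R}}
\newcommand{\X}{\mathcal X}
\newcommand{\T}{\mathcal T}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\bb}{\mathbf b}
\newcommand{\ii}{\mathbf i}

\title{The Price of Realizable Adaptivity:\\
Classifying the Errors of In-Context and Agentic Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

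\begin{document}

\maketitle

\begin{abstract}
Kratsios, Neuman, and Petersen showed by examples that the advantage of adaptive over fixed queries can survive, appear, or disappear when learners must be implemented by ReLU networks. We strengthen this to a necessary and sufficient description of the minimax errors of compact task families. Apart from trivial relations, there are exactly two constraints. With large enough networks, ReLU in-context learners match general ones, and ReLU agents with $2^N-1$ queries match general agents with $N$ queries. Every finite table of positive errors that obeys these constraints, indexed by query budgets and geometrically spaced weight budgets, is realized exactly by one task family. For unbounded networks, the same holds for entire error sequences tending to zero. The number $2^N-1$ is optimal: on one family, a general agent is exact with $N$ queries, while no ReLU agent of any size improves on the zero predictor with $2^N-2$ queries. For agents that query in batches of sizes $b_1,\dots,b_R$, the optimal number is $\prod_n(b_n+1)-1$.
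\end{abstract}

\section{Introduction}

A model can learn about a task from a prompt fixed in advance \cite{brown2020}, or it can act as an agent and decide what to look at next \cite{yao2023}. In either case, its decisions and predictions have to be computed by a network. Kratsios, Neuman, and Petersen \cite{KNP} studied this situation for the uniform approximation of a task family from point queries. They distinguished four regimes:
\begin{align*}
&\ICG:\ \text{fixed queries, arbitrary predictor}, &&\ICR:\ \text{fixed queries, ReLU predictor},\\
&\AG:\ \text{adaptive queries, arbitrary maps}, &&\AR:\ \text{adaptive queries, ReLU maps}.
\end{align*}
Their main result, \cite[Theorems 4.1--4.3]{KNP}, is that each of $\ICG=\AG$ and $\ICG<\AG$ can occur together with each of $\ICR=\AR$ and $\ICR<\AR$. Here ``$<$'' says that the right-hand regime is strictly more accurate. The two families on which realizability changes the comparison are built for one query budget $N$ and one weight budget $m$. This leaves a broader question: \emph{as the budgets vary, which errors can the four regimes have on one and the same task family?}

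We study this question for compact task families, which include the three families constructed in \cite{KNP}. Write $e_{\ICG}(N)$, $e_{\AG}(N)$, $e_{\ICR}(N,m)$, and $e_{\AR}(N,m)$ for the minimax errors, where $m=\infty$ stands for the infimum over all network sizes. We prove that every compact family satisfies
\begin{equation}\label{eq:laws}
e_{\ICR}(N,\infty)=e_{\ICG}(N)
\qquad\text{and}\qquad
e_{\AR}(2^N-1,\infty)\le e_{\AG}(N),
\end{equation}
and that, in the sense made precise below, there is no other nontrivial constraint. The comparison with \cite{KNP} is as follows.

\begin{center}
\begin{tabular}{lll}
\hline
\textbf{Question} & \textbf{In \cite{KNP}} & \textbf{Here}\\
\hline
what is classified & four patterns of $<$ and $=$ & the values of the errors\\
range of budgets & one pattern per family & a full table of pairs $(N,m)$\\
advantage lost for weight budgets & up to a prescribed $m$ & all $m$\\
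advantage lost for query budgets & $N$ & $N,N+1,\dots,2^N-2$\\
queries that restore the accuracy & not addressed & $2^N-1$, which is optimal\\
\hline
\end{tabular}
\end{center}

There are four results.
\begin{itemize}
\item \emph{Extra queries compensate for realizability.} A general agent that queries in batches of sizes $b_1,\dots,b_R$ can be matched to any precision by a ReLU agent with $\prod_n(b_n+1)-1$ queries. This gives both parts of \eqref{eq:laws}; see Section~\ref{s:upper}.
\item \emph{All of these queries can be necessary.} On the \emph{overlapping-tree} family, with one query fewer, networks of every size do no better than the zero predictor; see Section~\ref{s:lower}.
\item \emph{Every remaining possibility occurs.} Our main result, Theorem~\ref{thm:table}, characterizes the finite tables of errors indexed by query and weight budgets; see Section~\ref{s:table}.
\item \emph{The same holds for convergence rates.} For $m=\infty$, we characterize the error sequences over all $N\in\N$; see Section~\ref{s:rates}.
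\end{itemize}

These results also separate two effects that look symmetric in \cite{KNP}. \emph{An advantage created by realizability always tends to zero as the networks grow, whereas an advantage removed by realizability can be lost at every network size.}

\section{Related work}

\paragraph{In-context and agentic learning.}
The model and the question come from \cite{KNP}. We also take two devices from that paper: a function value that points to the next useful query, and a spike of unknown height at a location that is hard to compute. Wu, Wang, and Yao \cite{WWY} show that transformers approximate interactive algorithms with Lipschitz updates and softmax decisions. The agents simulated here need not have any regularity, and this is the source of the extra queries.

\paragraph{Continuous measurements and information-based complexity.}
The comparison of adaptive and fixed information is classical \cite{TWW}. Krieg, Novak, and Ullrich \cite{KNU} recover a vector in $\R^n$ to any precision from $\lceil\log_2n\rceil+1$ adaptively chosen continuous measurements. They note that, by the Borsuk--Ulam theorem, a continuous algorithm cannot do this. An exponential gap between discontinuous and continuous adaptation is therefore known in their model. Lower bounds for that model are studied in \cite{Ullrich}. In \cite[Lemma 2.1]{Noisy}, $t$ noisy adaptive measurements are converted into one continuous map to $\R^{2^t-1}$.

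In those works, arbitrary continuous functionals are admissible. Our simulating agent must again use point queries, and for this model we determine the exact number it needs. The passage to a continuous predictor in Lemma~\ref{lem:relu} follows \cite[Lemma 9]{KNU} and \cite{DKLT}. In the uniform norm, the factor $2$ in \cite[Lemma 9]{KNU} can be avoided.

\paragraph{Widths and decision trees.}
The product $\prod_n(b_n+1)$ arises because multiplicities of covers multiply along the fibers of a map. This is Gromov's argument for Urysohn widths \cite{Gromov}; see Balitskiy and Berdnikov \cite[Theorems 2.1 and 2.2]{BB} for the statement and its sharpness in that setting. Theorem~\ref{thm:upper} adapts the argument to agents. A discrete relative of Theorem~\ref{thm:lower} is the exponential gap between ordinary and hazard-free decision trees \cite{Benson}, where an uncertain bit forces both branches to be examined. Our responses are exact, and the branching is forced by continuity.

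\paragraph{Approximation-theoretic setting.}
The hard functions in \cite{KNP} come from a VC-dimension argument. To prescribe errors at several weight budgets, we need functions that are hard at one size and easy at a constant multiple of it. We use the iterated tent map and the counting of affine pieces, following Telgarsky \cite{Telgarsky}. Prescribing a whole sequence of errors is in the spirit of Bernstein's lethargy theorem. We know of no earlier joint characterization for the regimes above.

\section{Setup}\label{s:setup}

Let $\X=[0,1]^d$, let $\|\cdot\|$ be the uniform norm on $\X$, and write $[n]=\{1,\dots,n\}$. A \emph{task family} is a nonempty compact set $\T\subset\mathcal C(\X)$. The size of a feed-forward ReLU network is its number of nonzero weights and biases. The learners are those of \cite[Definitions 3.1 and 3.2]{KNP}.

\begin{definition}[Learners]
An \emph{agent} $\Psi$ with $N$ queries is given by a point $x_1\in\X$, query maps $q_n:(\X\times\R)^{n-1}\to\X$ for $2\le n\le N$, and a predictor $\widehat F:(\X\times\R)^N\times\X\to\R$. Its \emph{run} on $f\in\mathcal C(\X)$ and its output are
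\[
\run(f)=\bigl((x_n,f(x_n))\bigr)_{n=1}^N,\quad\text{where } x_n=q_n\bigl(((x_i,f(x_i)))_{i<n}\bigr),
\qquad \Psi(f)=\widehat F(\run(f),\cdot).
\]
An \emph{in-context learner} has fixed points $x_1,\dots,x_N$ in place of query maps. A learner is \emph{ReLU-realizable with weight budget $m$} if its predictor and each of its query maps is a ReLU network of size at most $m$.
\end{definition}

\begin{definition}[Minimax errors]
The \emph{error} of $\Psi$ on $\T$ is $\sup_{f\in\T}\|\Psi(f)-f\|$. Its infima over all in-context learners and all agents with $N$ queries are $e_{\ICG}(N)$ and $e_{\AG}(N)$. The infima over realizable learners with weight budget $m$ are $e_{\ICR}(N,m)$ and $e_{\AR}(N,m)$. For $m=\infty$ we take the infimum over all finite weight budgets.
\end{definition}

As in \cite[Definition 3.3]{KNP}, $\mathsf R_1\le\mathsf R_2$ means that every learner in regime $\mathsf R_1$ is matched by a learner in regime $\mathsf R_2$ with the same budgets. Equality means that both directions hold, and $\mathsf R_1<\mathsf R_2$ means that only this direction holds. When the infima are attained, these relations simply compare the minimax errors.

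\begin{definition}[Schedules]
Let $\bb=(b_1,\dots,b_R)\in\N^R$. An agent has \emph{schedule} $\bb$ if its queries form consecutive batches of sizes $b_1,\dots,b_R$ and the points in each batch depend only on earlier batches. We set
\[
|\bb|=\sum_{n=1}^Rb_n,\qquad
P(\bb)=\prod_{n=1}^R(b_n+1)-1=\sum_{n=1}^Rb_n\prod_{i<n}(b_i+1).
\]
\end{definition}

An in-context learner has schedule $(N)$, for which $P=N$. Every agent with $N$ queries has schedule $(1,\dots,1)$, for which $P=2^N-1$.

\begin{remark}\label{rem:trivial}
All errors are nonincreasing in $N$ and $m$, since extra queries can be placed at the origin and ignored. A constant query map has size at most $d$, so
\[
e_{\AG}(N)\le e_{\AR}(N,m)\le e_{\ICR}(N,m)\qquad\text{for }m\ge d.
\]
The second inequality is an equality for $N=1$. Multiplying all tasks by $\lambda>0$ multiplies all errors by $\lambda$, because rescaling inputs and outputs does not change the size of a network.
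\end{remark}

\begin{remark}\label{rem:facts}
Besides the Tietze extension theorem, we use three standard results.
\begin{enumerate}
\item[\rm(F1)] ReLU networks are dense in $\mathcal C(K)$ for every compact $K\subset\R^n$ \cite[Theorem 3.1]{Pinkus}.
\item[\rm(F2)] Every nonempty compact metric space is a continuous image of the Cantor set \cite[Theorem 4.18]{Kechris}.
\item[\rm(F3)] (Poincar\'e--Miranda \cite{Kulpa}.) Let $F:[1,2]^n\to\R^n$ be continuous. If, for every $i$, $F_i\le0$ on $\{y_i=1\}$ and $F_i\ge0$ on $\{y_i=2\}$, then $F$ has a zero.
\end{enumerate}
\end{remark}

\begin{remark}
As in \cite{KNP}, learners are deterministic and responses are exact real numbers. Our constructions use this exactness, and we make no claim about noisy responses.
\end{remark}

\section{Main Results}

\subsection{Extra queries compensate for realizability}\label{s:upper}

We start with the constraints that hold for every family.

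\begin{theorem}\label{thm:upper}
Let $\T$ be a task family, and suppose that some general agent with schedule $\bb$ has error less than $E$ on $\T$. Then some ReLU-realizable agent with $P(\bb)$ queries has error less than $E$ on $\T$. If $\bb$ consists of one batch, it can be taken to be an in-context learner. Consequently, for every $N\in\N$,
\[
e_{\ICR}(N,\infty)=e_{\ICG}(N)
\qquad\text{and}\qquad
e_{\AR}(2^N-1,\infty)\le e_{\AG}(N).
\]
\end{theorem}

The first batch returns a point of $\R^{b_1}$. By compactness, a continuous strategy that is good for this response is also good for nearby responses. We cover $\R^{b_1}$ by small cubes of $b_1+1$ colors, with cubes of equal color disjoint. One continuation is run for each color, and the outputs are averaged with a partition of unity. The proof is in Appendix~\ref{a:upper}.

In particular, if $e_{\ICG}(N)=e_{\AG}(N)$, then both $e_{\ICR}(N,m)$ and $e_{\AR}(N,m)$ converge to this value as $m\to\infty$. On a fixed family, a realizability-only advantage thus tends to zero.

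\subsection{Information advantage blocked at every network size}\label{s:lower}

We next construct a family on which $P(\bb)$ queries are necessary. Its building blocks are used again in Sections~\ref{s:table} and~\ref{s:rates}.

A \emph{site} is a slab $I=\{x\in\X:|x^{(1)}-p|<\delta\}$, where $x^{(1)}$ is the first coordinate, $\delta>0$, and $(p-\delta,p+\delta)\subset(0,1)$. Its center is $p_I=(p,0,\dots,0)$. For $\xi\in[-1,1]$, put
\[
h_I(x)=\Bigl(1-\frac{|x^{(1)}-p|}{\delta}\Bigr)_+,\qquad
\langle\xi\rangle_I(x)=\max\bigl\{-h_I(x),\min\{\xi,h_I(x)\}\bigr\}.
\]
The function $\langle\xi\rangle_I$ vanishes outside $I$, has norm $|\xi|$, and equals $\xi$ at $p_I$. As a function of $(\xi,x)$, it is a ReLU network of bounded size. A run \emph{visits} $I$ if one of its queries lies in $I$. To \emph{read} $I$ is to query $p_I$.

A \emph{tree} $D$ of shape $\bb=(b_1,\dots,b_R)$ and branching $k\ge2$ has $R$ generations of nodes, the first being a single root. A node $v$ of generation $n$ owns $b_n$ sites $(v,1),\dots,(v,b_n)$, and all sites are pairwise disjoint. If $n<R$, then $v$ is \emph{inner} and has one child $v\ii$ for each $\ii\in[k]^{b_n}$. If $n=R$, then $v$ is a \emph{leaf}.

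A \emph{setting} $y$ assigns a vector $y_v\in[1,k]^{b_n}$ to each inner node of generation $n$, and an index $y_\ell\in[b_R]$ to each leaf $\ell$. It is \emph{integral} if all its entries are integers. The settings form a compact metric space. Each setting defines weights by
\begin{equation}\label{eq:weights}
w_{\mathrm{root}}(y)=1,\qquad
w_{v\ii}(y)=w_v(y)\,\min\bigl\{1,\,2(1-\|y_v-\ii\|_\infty)_+\bigr\}.
\end{equation}
The sites $(\ell,y_\ell)$, where $\ell$ is a leaf with $w_\ell(y)>0$, are called \emph{active}. Given a continuous injective \emph{pointer code} $\pi:[1,k]\to[-1,0)$ and a \emph{key} $z\in[-1,1]$, define
\begin{equation}\label{eq:G}
G_D(y,z)=\sum_{v\text{ inner}}\sum_j\langle\pi(y_{v,j})\rangle_{(v,j)}
+\sum_{\ell\text{ leaf}}\langle z\,w_\ell(y)\rangle_{(\ell,y_\ell)}.
\end{equation}
The map $(y,z)\mapsto G_D(y,z)\in\mathcal C(\X)$ is continuous, and the key affects only the active sites.

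To \emph{descend} $D$ is to read the sites of the current node $v$, starting at the root, and to move to a child $v\ii$ with $\|y_v-\ii\|_\infty\le1/2$. If the responses are nonnegative, the descent stays at the current node. By \eqref{eq:weights}, its $R$th batch reads a leaf of weight $1$ and so reveals the key.

Two shapes have their own names. A \emph{row of length $c$} is a tree of shape $(c)$; it consists of $c$ sites, one of which holds the key. A \emph{slim tree of depth $a$} has shape $(1,\dots,1)\in\N^a$.

Now fix $\bb$, and let $k=P(\bb)+1$ and $\pi(y)=-y/k$. Take a tree $D$ of shape $\bb$ and a row $S$ of length $k$, with disjoint sites. Let $Z\subset[1/2,1]$ be a Cantor set. By (F2), there is a continuous map $z\mapsto(y(z),u(z),\beta(z))$ from $Z$ onto $\{\text{settings of }D\}\times[k]\times\{-1,1\}$. The \emph{overlapping-tree} family $\T^{\mathrm{tree}}_{\bb}$ consists of the functions
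\[
f_z=G_D(y(z),z)+G_S(u(z),\beta(z)),\qquad z\in Z.
\]
It is compact, and its members are piecewise linear with values in $[-1,1]$.

\begin{theorem}\label{thm:lower}
For every schedule $\bb$, the following hold on $\T^{\mathrm{tree}}_{\bb}$.
\begin{enumerate}
\item[\rm(i)] A general agent with schedule $\bb$ has error $0$.
\item[\rm(ii)] Every agent with fewer than $P(\bb)$ queries, continuous query maps, and an arbitrary predictor has error at least $1$, which is the error of the zero predictor.
\end{enumerate}
Consequently, for every query budget $N$ with $|\bb|\le N<P(\bb)$ and every weight budget $m$,
\[
\ICG<\AG\qquad\text{and}\qquad\ICR=\AR.
\]
\end{theorem}

A successful agent must visit an entire path to a leaf of positive weight, since an unread pointer could point elsewhere. A general agent chooses one path by rounding. A continuous agent cannot give up one path before it has taken up another. The Poincar\'e--Miranda theorem gives a setting at which these changeovers happen in all generations at once, and there the agent must visit $P(\bb)$ sites. The proof is in Appendix~\ref{a:lower}.

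Only continuity is used in (ii). The lower bound therefore also holds for networks with any continuous activation and for softmax transformers, whatever their size.

\subsection{Classification of error tables}\label{s:table}

Our main theorem is a converse to Remark~\ref{rem:trivial} and Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:table}
For all $d,H,J\in\N$ there is a constant $C$ with the following property. Let $m_1,\dots,m_J$ be weight budgets with $m_j\ge Cm_{j-1}$, where $m_0=1$, and put $m_\infty=\infty$. Let
\[
\alpha,\rho_j,\gamma_j:[H]\to[0,\infty),\qquad j\in\{1,\dots,J,\infty\},
\]
with $\rho_j$ and $\gamma_j$ strictly positive for $j\le J$. There is a task family satisfying
\begin{equation}\label{eq:table}
e_{\AG}(N)=\alpha(N),\quad e_{\ICG}(N)=\gamma_\infty(N),\quad
e_{\AR}(N,m_j)=\rho_j(N),\quad e_{\ICR}(N,m_j)=\gamma_j(N)
\end{equation}
for all $N\in[H]$ and all $j\in\{1,\dots,J,\infty\}$ if and only if
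\begin{enumerate}
\item[\rm(i)] $\alpha,\rho_j,\gamma_j$ are nonincreasing in $N$, and $\rho_j,\gamma_j$ are nonincreasing in $j$;
\item[\rm(ii)] $\alpha\le\rho_j\le\gamma_j$ and $\rho_j(1)=\gamma_j(1)$ for every $j$;
\item[\rm(iii)] $\rho_\infty(2^N-1)\le\alpha(N)$ whenever $2^N-1\le H$.
\end{enumerate}
In that case, the family can be chosen so that $e_{\AG}(N)$ and $e_{\ICG}(N)$ are attained, and so that for $j\le J$ the errors $\rho_j(N)$ and $\gamma_j(N)$ are attained with weight budget $Cm_{j-1}$.
\end{theorem}

Each task has one spike, whose height is an entry of the table, and several keys that reveal its position and sign. A key in a row is available to all learners. A key in a slim tree with an integral setting is available to agents. A key in a slim tree with an arbitrary setting is cheap only for general agents. The lengths and depths fix the number of queries needed to find each key, and an iterated tent map fixes the network size needed to decode it. The main work is to show that a learner gains nothing by combining these routes. The proof is in Appendix~\ref{a:table}.

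For example, take $J=2$, $H\ge2$, and $0<\eta<1/2$. Set $\alpha=\rho_\infty=\gamma_\infty=0$ and $\gamma_1=\gamma_2=1/2$, and let $\rho_1=\rho_2$ equal $1/2$ at $N=1$ and $\eta$ afterwards. This gives the phenomenon of \cite[Theorem 4.2]{KNP} with unequal budgets. A ReLU agent with two queries and $C$ weights has error $\eta$, while ReLU in-context learners with $H$ queries and $m_2$ weights have error at least $1/2$. Here $m_2$ can be prescribed arbitrarily large. One family can also pass through the four scenarios in any order.

\begin{corollary}\label{cor:scenarios}
Let $H\ge2$ and $K>1$, and let $m$ be sufficiently large in terms of $d$ and $H$. For each $N\in\{2,\dots,H\}$, choose one of $\ICG=\AG$ and $\ICG<\AG$, and one of $\ICR=\AR$ and $\ICR<\AR$. Then a single task family satisfies the chosen relations at budgets $(N,m)$ for all these $N$, with error ratio $K$ in every strict relation.
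\end{corollary}

\begin{proof}
Take $J=1$, $m_1=m$, $\alpha(N)=\rho_\infty(N)=K^{-N}$, and $\gamma_1(N)=K^{1-N}$. Put $\gamma_\infty(1)=K^{-1}$ and $\rho_1(1)=1$. For $N\ge2$, each of $\gamma_\infty(N)$ and $\rho_1(N)$ can be chosen freely in $\{K^{-N},K^{1-N}\}$ without violating (i)--(iii). The first choice decides the general relation, and the second decides the realizable one.
\end{proof}

\begin{remark}
Theorem~\ref{thm:table} does not describe how errors can vary between weight budgets whose ratio is below $C$. It also assumes positive entries at the finite weight budgets. A table that satisfies (i)--(iii) and has zeros there is realized up to an arbitrarily small additive constant, since adding a constant to all entries preserves (i)--(iii).
\end{remark}

\subsection{Classification of convergence rates}\label{s:rates}

For networks of unbounded size, neither a finite horizon nor positivity is needed.

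\begin{theorem}\label{thm:rates}
Let $\alpha,\rho,\gamma:\N\to[0,\infty)$. There is a task family satisfying
\[
e_{\AG}(N)=\alpha(N),\qquad e_{\AR}(N,\infty)=\rho(N),\qquad e_{\ICG}(N)=e_{\ICR}(N,\infty)=\gamma(N)
\]
for all $N\in\N$ if and only if
\begin{enumerate}
\item[\rm(i)] the three sequences are nonincreasing and tend to $0$;
\item[\rm(ii)] $\alpha\le\rho\le\gamma$ and $\rho(1)=\gamma(1)$;
\item[\rm(iii)] $\rho(2^N-1)\le\alpha(N)$ for every $N$.
\end{enumerate}
\end{theorem}

Thus realizability can turn the agentic error $2^{-N}$ into $1/(N+1)$, and $N^{-s}$ into $(\log_2(N+1))^{-s}$ for any $s>0$. With networks of unbounded size, no greater loss is possible. The proof, in Appendix~\ref{a:rates}, uses trees at infinitely many scales with shared roots.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{a:upper}

The evaluation map $(f,x)\mapsto f(x)$ is continuous on $\mathcal C(\X)\times\X$. Hence $f\mapsto\run(f)$ is continuous whenever the query maps are. We call an agent \emph{continuous} if its query maps and its predictor are continuous. For such an agent, $f\mapsto\|\Psi(f)-f\|$ is continuous and attains its maximum on $\T$.

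\begin{lemma}[From continuous queries to ReLU networks]\label{lem:relu}
Suppose that an agent with continuous query maps and an arbitrary predictor has error less than $E$ on a task family $\T$. Then so does some ReLU-realizable agent with the same number of queries. The same statement holds for in-context learners.
\end{lemma}

\begin{proof}
We first make the predictor continuous. For $c\in\run(\T)$, let $\T_c=\{f\in\T:\run(f)=c\}$. All members of $\T_c$ receive the same output, so $\operatorname{diam}\T_c<2E$. Since $\T$ is bounded and equicontinuous, the function
\[
g_c=\tfrac12\Bigl(\sup_{f\in\T_c}f+\inf_{f\in\T_c}f\Bigr)
\]
is continuous, and $\|f-g_c\|<E$ for $f\in\T_c$. Let $U_c$ be the complement of the compact set $\run(\{f\in\T:\|f-g_c\|\ge E\})$. It is an open neighborhood of $c$.

Finitely many sets $U_{c_i}$ cover $\run(\T)$. Choose continuous functions $\lambda_i\ge0$ that vanish outside $U_{c_i}$ and sum to $1$ on $\run(\T)$. The continuous predictor $(c,x)\mapsto\sum_i\lambda_i(c)g_{c_i}(x)$ has error less than $E$ on every task, by convexity of the norm. By compactness, its error on $\T$ is less than $E$.

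Let $B=\max_{f\in\T}\|f\|$. By (F1), approximate the query maps and the new predictor by sequences of ReLU networks, uniformly over inputs with points in $\X$ and responses in $[-B,B]$. Compose each output coordinate of a query network with $t\mapsto\ReLU(t)-\ReLU(t-1)$, so that the network takes values in $\X$. Leave fixed queries unchanged.

Suppose that the first $n-1$ queries and responses converge uniformly on $\T$ to those of the original run. Then so does the $n$th query, by uniform continuity of $q_n$, and so does the $n$th response, by equicontinuity of $\T$. By induction the runs converge uniformly, and hence so do the outputs. The error is therefore eventually less than $E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We use induction on the number $R$ of batches, for all task families at once. The case $R=1$ is Lemma~\ref{lem:relu}. Let $R\ge2$, $b=b_1$, and $M=P(b_2,\dots,b_R)$. Let $Y(f)\in\R^b$ be the vector of responses to the first batch.

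\medskip\noindent\emph{Local continuations.}
For $w\in Y(\T)$, fixing the first responses to be $w$ gives an agent with schedule $(b_2,\dots,b_R)$ and error less than $E$ on the compact set $\T\cap Y^{-1}(w)$. By induction, there is a continuous agent $\Psi_w$ with $M$ queries and error less than $E$ on this set. Hence
\[
U_w=\R^b\setminus Y\bigl(\{f\in\T:\|\Psi_w(f)-f\|\ge E\}\bigr)
\]
is an open neighborhood of $w$. Since $Y(\T)$ is compact, there is $\delta>0$ such that every cube of side at most $\delta$ that meets $Y(\T)$ lies in some $U_w$.

\medskip\noindent\emph{A colored cover.}
Put $\kappa=1/(3(b+1))$. For $p\in\{0,\dots,b\}$, the cubes of color $p$ are
\[
\delta\Bigl(\mathbf n+\frac{p}{b+1}(1,\dots,1)+[\kappa,1-\kappa]^b\Bigr),\qquad\mathbf n\in\mathbb Z^b.
\]
Distinct cubes of one color are disjoint. A real number is within distance $\kappa$ of $\mathbb Z+p/(b+1)$ for at most one $p$. Each of the $b$ coordinates of a point thus rules out at most one color, so the interiors of the cubes cover $\R^b$.

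Keep the finitely many cubes $Q$ that meet $Y(\T)$. For each, choose $w$ with $Q\subset U_w$ and write $\Psi_Q=\Psi_w$. Then
\begin{equation}\label{eq:local}
\|\Psi_Q(f)-f\|<E\qquad\text{whenever }f\in\T\text{ and }Y(f)\in Q.
\end{equation}
Choose continuous functions $\lambda_Q\ge0$ on $\R^b$ that vanish outside $Q$ and sum to $1$ on $Y(\T)$.

\medskip\noindent\emph{The simulating agent.}
Fix a color $p$ and $n\in[M]$. The kept cubes of color $p$ are closed and disjoint. The Tietze theorem, applied to each coordinate, therefore gives a continuous map
\[
q_n^p:\R^b\times(\X\times\R)^{n-1}\to\X
\]
such that $q_n^p(w,\cdot)$ is the $n$th query map of $\Psi_Q$ whenever $w$ lies in a kept cube $Q$ of color $p$. For $n=1$, this means the first query point of $\Psi_Q$.

The new agent first obtains $w=Y(f)$. For each color $p$, it then makes $M$ queries with the maps $q_n^p(w,\cdot)$, producing a run $c^p$. It outputs
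\[
\sum_Q\lambda_Q(w)\,\widehat F_Q(c^{p(Q)},\cdot),
\]
where $p(Q)$ is the color of $Q$ and $\widehat F_Q$ is the predictor of $\Psi_Q$. If $\lambda_Q(w)>0$, then $w\in Q$ and $c^{p(Q)}$ is exactly the run of $\Psi_Q$ on $f$. By \eqref{eq:local}, this continuous agent has error less than $E$. It makes $b+(b+1)M=P(\bb)$ queries, and Lemma~\ref{lem:relu} completes the induction.

The two consequences follow by taking $\bb=(N)$ and $\bb=(1,\dots,1)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{a:lower}

We repeatedly use the fact that a run does not change if the function is altered only on sites that the run does not visit. Given a setting $y$ of a tree and a set $V$ of its sites, call a leaf $\ell$ \emph{exposed} if $w_\ell(y)>0$ and all sites of $\ell$ and of its ancestors belong to $V$.

\begin{lemma}[Redirecting unread pointers]\label{lem:redirect}
Let $D$ have branching $k$, let $|V|<k$, and suppose that no leaf is exposed for $y$ and $V$. Then there is a setting $y'$, integral if $y$ is, such that $G_D(y',0)$ and $G_D(y,0)$ differ only on sites outside $V$, and no site in $V$ is active for $y'$.
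\end{lemma}

\begin{proof}
Let $v$ be inner and $(v,j)\notin V$. Split the children $v\ii$ into $k$ groups according to the value of $i_j$. Since $|V|<k$, the subtrees rooted in one of these groups contain no site of $V$. Let $y'_{v,j}$ be the corresponding value. For each leaf $\ell$ that has a site outside $V$, let $y'_\ell$ be the index of such a site. Keep all other entries of $y$. The first assertion follows from \eqref{eq:G}.

Suppose that $w_\ell(y')>0$ and $(\ell,y'_\ell)\in V$. By the choice of $y'_\ell$, all sites of $\ell$ lie in $V$. Suppose an ancestor $v$ had a site $(v,j)\notin V$. Since $y'_{v,j}$ is an integer, \eqref{eq:weights} would force the path to $\ell$ through a child $v\ii$ with $i_j=y'_{v,j}$. The subtree of that child contains no site of $V$, which is impossible. So all sites on the path lie in $V$, and $w_\ell(y)=w_\ell(y')>0$. Thus $\ell$ is exposed for $y$, a contradiction.
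\end{proof}

\begin{lemma}[Continuous queries cannot always expose a leaf]\label{lem:miranda}
Let $D$ have shape $\bb$, let $g\in\mathcal C(\X)$, and let $\Psi$ have continuous query maps and $N<P(\bb)$ queries. Then there is a setting $y$ for which no leaf is exposed, where $V$ is the set of sites of $D$ visited by the run on $g+G_D(y,0)$.
\end{lemma}

\begin{proof}
For $R=1$ this is immediate, since $P(\bb)=b_1$. Let $R\ge2$. Let $B$ be the set of nodes reached from the root using only child indices with all entries in $\{1,2\}$. Consider the cube of settings in which $y_{v,j}\in[1,2]$ for the inner nodes $v\in B$, and all other entries equal $1$. On this cube, every node outside $B$ has weight $0$.

The queries $x_1(y),\dots,x_N(y)$ of the run on $g+G_D(y,0)$ are continuous in $y$. For a leaf $\ell\in B$, define
\[
\phi_\ell(y)=w_\ell(y)\prod_I\ \sum_{n=1}^Nh_I(x_n(y)),
\]
where $I$ ranges over the sites of $\ell$ and its ancestors. This function is continuous and nonnegative, and it is positive exactly when $\ell$ is exposed. For inner $v\in B$, let $\phi_v$ be the sum of $\phi_\ell$ over the leaves of $B$ below $v$. If $\phi_v(y)>0$, then all sites of $v$ are visited.

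For an inner node $v\in B$ of generation $n$, an index $j\in[b_n]$, and $e\in\{1,2\}$, put
\[
\phi^e_{v,j}=\sum\bigl\{\phi_{v\ii}:\ \ii\in\{1,2\}^{b_n},\ i_1=\dots=i_{j-1}=1,\ i_j=e\bigr\},
\qquad F_{v,j}=\phi^2_{v,j}-\phi^1_{v,j}.
\]
If $y_{v,j}=1$, then all children with $i_j=2$ have weight $0$, so $F_{v,j}\le0$. In the same way, $F_{v,j}\ge0$ if $y_{v,j}=2$. By (F3), all the functions $F_{v,j}$ vanish at some setting $y$, which we now fix.

We have $\phi^1_{v,1}+\phi^2_{v,1}=\phi_v$ and $\phi^1_{v,j+1}+\phi^2_{v,j+1}=\phi^1_{v,j}$. It follows that
\[
\phi^1_{v,j}(y)=\phi^2_{v,j}(y)=2^{-j}\phi_v(y).
\]
The $b_n+1$ sums $\phi^2_{v,1},\dots,\phi^2_{v,b_n},\phi^1_{v,b_n}$ run over disjoint sets of children. So if $\phi_v(y)>0$, then $\phi_{v\ii}(y)>0$ for at least $b_n+1$ children.

If some leaf were exposed, then $\phi_{\mathrm{root}}(y)>0$. Generation $n$ would then contain at least $\prod_{i<n}(b_i+1)$ nodes with all their sites visited. The run would visit at least $\sum_nb_n\prod_{i<n}(b_i+1)=P(\bb)$ disjoint sites, contradicting $N<P(\bb)$.
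\end{proof}

\begin{lemma}[Hiding several keys at once]\label{lem:hide}
Let $D_1,\dots,D_L$ be trees with branching $k$ and pairwise disjoint sites, and let $\Psi$ be a learner with $N<k$ queries. Suppose that each tree, with its shape denoted by $\bb$, satisfies one of the following conditions, and that {\rm(c)} is needed for at most one tree:
\begin{enumerate}
\item[\rm(a)] $N<|\bb|$;
\item[\rm(b)] $\Psi$ is an in-context learner and the tree has at least two generations;
\item[\rm(c)] $\Psi$ has continuous query maps and $N<P(\bb)$.
\end{enumerate}
Then for every $g\in\mathcal C(\X)$ there are settings $y^1,\dots,y^L$, integral except for the tree that needs {\rm(c)}, such that the run on $g+\sum_iG_{D_i}(y^i,0)$ visits no active site. In particular, the run on $g+\sum_iG_{D_i}(y^i,z_i)$ does not depend on the keys $z_i$.
\end{lemma}

\begin{proof}
In a tree of type (b), the visited sites are fixed. Group the children of the root by their first index. The subtrees in one group are not visited, and we choose an integral setting whose first root entry selects that group. No active site of this tree is then visited, on any function.

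Give the trees of type (a) arbitrary integral settings. If a tree of type (c) is present, choose its setting by Lemma~\ref{lem:miranda}, with the contributions of the other trees added to $g$. In the resulting run, that tree has no exposed leaf. Neither has a tree of type (a), because exposing a leaf takes $|\bb|$ queries. Apply Lemma~\ref{lem:redirect} to these trees one after another. No application changes the run, and afterwards no active site is visited.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Proof of (i).} Descending $D$ has schedule $\bb$ and reveals $z$. The agent outputs $f_z$.

\medskip\noindent
\emph{Proof of (ii).} Apply Lemma~\ref{lem:hide} with $g=0$, using (c) for $D$ and (a) for $S$. Let $y$ and $u$ be the resulting settings. Choose $z^\pm\in Z$ that are mapped to $(y,u,\pm1)$. The tasks $f_{z^+}$ and $f_{z^-}$ have the same run, and hence the same output. They differ by $2$ at the center of the $u$th site of $S$, so the error on one of them is at least $1$.

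\medskip
Part (ii) covers all in-context learners and all ReLU agents, and the zero network has error $1$. Together with (i), this gives the stated relations.
\end{proof}

\section{Proof of Theorem~\ref{thm:table}}\label{a:table}

\begin{lemma}[A cube on which a computation is affine]\label{lem:affine}
Suppose that finitely many functions of $s\in[0,1]^p$ are computed using affine operations and at most $U$ scalar ReLU operations in total. Then they are all affine on a common closed, axis-parallel cube in $[0,1]^p$ of half-side $\varepsilon=2^{-U}/(4p)$.
\end{lemma}

\begin{proof}
Replace each of the first $i-1$ ReLU operations by either zero or the identity. Each of the $2^{i-1}$ choices makes the argument of the $i$th operation an affine function of $s$. Taking the zero sets of the nonconstant ones, for all $i$, gives at most $2^U-1$ hyperplanes. On a cube that misses all of them, induction on $i$ shows that every argument is affine and has constant sign.

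Write one hyperplane as $\{a\cdot s=b\}$ with $\|a\|_\infty=1$. Points within $\ell^\infty$-distance $\varepsilon$ of it satisfy $|a\cdot s-b|\le p\varepsilon$. Integrating first along a coordinate with $|a_i|=1$ shows that they occupy volume at most $2p\varepsilon$ in $[0,1]^p$. The same bound holds for the points within distance $\varepsilon$ of the boundary. The total is at most $2p\varepsilon2^U=1/2$, and any remaining point can serve as the center.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:table}]
We take $C\ge d$. Conditions (i)--(iii) are then necessary by Remark~\ref{rem:trivial} and Theorem~\ref{thm:upper}. Assume from now on that they hold. After scaling, all entries are at most $1$. The constants $C_1,C_2$ below depend only on $d,H,J$.

\medskip\noindent\emph{Step 1: thresholds.}
Call the positive entries of the table \emph{levels}, and let $\eta$ be the smallest level. There are at most $(2J+3)H$ levels. Put $k=H+1$. For a level $t$, monotonicity in $N$ gives integers $a,r_j,c_j\in[k]$, depending on $t$, such that for all $N\in[H]$,
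\begin{equation}\label{eq:thresholds}
N<a\iff\alpha(N)\ge t,\qquad N<r_j\iff\rho_j(N)\ge t,\qquad N<c_j\iff\gamma_j(N)\ge t.
\end{equation}
By (i), $r_j$ and $c_j$ are nonincreasing in $j$. Moreover,
\begin{equation}\label{eq:relations}
a\le r_j\le c_j,\qquad c_j\ge2\ \Longrightarrow\ r_j\ge2,\qquad r_\infty\le2^a-1.
\end{equation}
The first two statements follow from (ii). The last is trivial if $2^a-1\ge k$. Otherwise $a\le2^a-1\le H$, and (iii) gives $\rho_\infty(2^a-1)\le\alpha(a)<t$.

\medskip\noindent\emph{Step 2: the family.}
All trees have branching $k$ and pointer code $\pi(y)=-\eta y/k$. A task of level $t$ uses
\begin{itemize}
\item a \emph{spike row} $S$ with sites $S_1,\dots,S_k$;
\item for each $j\in\{1,\dots,J,\infty\}$, a row of length $c_j$ and a slim tree of depth $r_j$ restricted to integral settings, both said to have \emph{order} $j$;
\item one \emph{free tree}, which is slim, has depth $a$, admits all settings, and has order $\infty$.
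\end{itemize}
For each of these roles we reserve, once and for all, a row of length $k$ or a slim tree of depth $k$, with all sites disjoint. Level $t$ uses its initial sites or its initial generations.

A \emph{secret} is a triple $\sigma=(t,u,\beta)$ consisting of a level, an index $u\in[k]$, and a sign $\beta$. Assign distinct codes $\theta_\sigma\in(0,1)$ to the secrets. Let $\Lambda=\Lambda(d,H,J)$ be the integer fixed in Step 5, and put
\[
L_j=\Lambda m_{j-1}\quad(j\le J),\qquad L_\infty=\Lambda m_J.
\]
Let $\tau(s)=2\min\{s,1-s\}$. The iterate $\tau^L$ fixes $0$, is a ReLU network of size $O(L)$, and maps every dyadic interval of length $2^{-L}$ in $[0,1]$ bijectively onto $[0,1]$.

Let $\Omega$ be the set of tuples consisting of a secret $\sigma=(t,u,\beta)$, an allowed setting $y_D$ of every level-$t$ tree $D\ne S$, and numbers $s_1,\dots,s_J\in(0,1)$ with
\begin{equation}\label{eq:valid}
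\tau^{L_j}(s_j)=\theta_\sigma.
\end{equation}
This is a finite disjoint union of cubes and points, hence a compact metric space. Place one Cantor set in the interior of each dyadic interval of length $2^{-L_\infty}$ in $[0,1]$, and let $Z$ be their union. By (F2), there is a continuous map $Z\to\Omega$ that sends each of these Cantor sets onto $\Omega$. For $z\in Z$, take the corresponding tuple, put $s_\infty=z$, and define
\[
f_z=\langle\beta t\rangle_{S_u}+\sum_{D\ne S}G_D\bigl(y_D,\eta\,s_{\operatorname{order}(D)}\bigr).
\]
The family $\T=\{f_z:z\in Z\}$ is compact, and
\begin{equation}\label{eq:norms}
\|f_z\|=t,\qquad\|f_z-\langle\beta t\rangle_{S_u}\|\le\eta.
\end{equation}

\medskip\noindent\emph{Step 3: upper bounds.}
Fix $N\in[H]$. For each entry of the table we describe a learner that first extracts a number $s$.
\begin{itemize}
\item For $\gamma_j(N)$, read the first $N$ reserved sites of the row of order $j$. Let $\eta s$ be the sum of the responses.
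\item For $\rho_j(N)$, descend the integral tree of order $j$ for $N$ steps. Let $\eta s$ be the positive part of the last response.
\item For $\alpha(N)$, do the same in the free tree, and put $j=\infty$.
\end{itemize}
In each case $s=s_j$ or $s=0$. The second outcome requires $N<c_j$, $N<r_j$, or $N<a$, respectively. By \eqref{eq:thresholds} and \eqref{eq:norms}, the output $0$ then has error at most the entry in question.

In an integral tree, the first coordinate of the next query is determined by the pair $(x^{(1)},\ReLU(-f(x)))$, where $x$ is the previous query. The other coordinates are zero. This rule is the same for all levels, and the number of possible pairs is bounded in terms of $H$. Project the pairs injectively to a line and interpolate piecewise linearly, with constant extension outside their range. This gives ReLU query maps with values in $\X$ and size bounded in terms of $H$.

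If $j=\infty$, output $f_s$ when $s\in Z$, and $0$ otherwise. This is exact when $s=s_\infty$. We obtain general learners with errors at most $\alpha(N)$ and $\gamma_\infty(N)$. Lemma~\ref{lem:relu} gives $e_{\AR}(N,\infty)\le\rho_\infty(N)$ and $e_{\ICR}(N,\infty)\le\gamma_\infty(N)$.

If $j\le J$, let $\chi_\sigma$ be a hat function that equals $1$ at $\theta_\sigma$ and vanishes at $0$ and at all other codes. Use the predictor
\[
x\mapsto\sum_{\sigma=(t,u,\beta)}\bigl\langle\beta t\,\chi_\sigma(\tau^{L_j}(s))\bigr\rangle_{S_u}(x).
\]
It outputs $0$ if $s=0$, and the correct spike if $s=s_j$. In the latter case the error is at most $\eta$, which is at most the entry because the entry is positive. The predictor and the query maps have size at most $C_2L_j=C_2\Lambda m_{j-1}$. We set $C=\max\{d,C_2\Lambda\}$.

\medskip\noindent\emph{Step 4: hiding the keys.}
Fix a positive entry $t$ of the table and a learner $\Psi$ of the corresponding regime, with $N$ queries. We consider only tasks of level $t$, and check the conditions of Lemma~\ref{lem:hide} using \eqref{eq:thresholds} and \eqref{eq:relations}. The spike row always satisfies (a).
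\begin{itemize}
\item If $t=\alpha(N)$, then $N<a$, so all trees satisfy (a). Put $j=\infty$.
\item If $t=\rho_j(N)$, then $N<r_i\le c_i$ for $i\le j$. The rows and integral trees of these orders satisfy (a). If $j=\infty$, then $N<2^a-1$ and the free tree satisfies (c).
\item If $t=\gamma_j(N)$, then $N<c_i$, and hence $r_i\ge2$, for $i\le j$. The rows of these orders satisfy (a), and the integral trees satisfy (b). If $j=\infty$, then $2\le r_\infty\le2^a-1$ forces $a\ge2$, so the free tree satisfies (b).
\end{itemize}
In all cases Lemma~\ref{lem:hide} applies to $S$ together with all trees of order at most $j$.

If $j=\infty$, these are all the trees. Take two tasks of level $t$ with the settings given by the lemma and opposite signs. They have the same run and differ by $2t$ at the spike, so $\Psi$ has error at least $t$. This argument allows an arbitrary predictor, so it also gives $e_{\ICG}(N)\ge\gamma_\infty(N)$.

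\medskip\noindent\emph{Step 5: keys of higher order do not help.}
It remains to treat $j\le J$, where $\Psi$ has weight budget $m_j$. Fix integral settings for all trees of order greater than $j$. Regard
\[
s=(s_{j+1},\dots,s_J,s_\infty)\in[0,1]^p,\qquad p=J-j+1,
\]
as a free variable, and let $g_s$ be the sum of the contributions of these trees, with keys $\eta s_i$.

Call $S$ and the trees of order at most $j$ \emph{low}. For each choice $y$ of integral settings of the low trees, put
\[
f_{s,y}=g_s+\sum_{D\text{ low}}G_D(y_D,0).
\]
Let $x_n(s,y)$ be the queries of $\Psi$ on $f_{s,y}$, and let $u=y_S$. Define
\[
\mu_y(s)=\sum_{n=1}^N\sum_Ih_I(x_n(s,y)),\qquad F_y(s)=\Psi(f_{s,y})(p_{S_u}),
\]
where $I$ ranges over the active sites of the low trees. Then $\mu_y\ge0$, with equality exactly when none of these sites is visited.

The number of choices of $y$ is bounded in terms of $H$ and $J$. So is the number of ReLU operations needed to evaluate $(s,x)\mapsto f_{s,y}(x)$ and the functions $h_I$. Each of the at most $H$ networks of $\Psi$ has at most $m_j$ nonconstant neurons, since such a neuron has a nonzero incoming weight. Hence all the functions $\mu_y$ and $F_y$ together are computed with at most $C_1m_j$ ReLU operations. The integer $C_1$ does not depend on $\Lambda$, because $s$ is unconstrained here. We set $\Lambda=C_1+J+4$.

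By Lemma~\ref{lem:affine}, all $\mu_y$ and $F_y$ are affine on a cube $Q\subset[0,1]^p$ with some center $s^*$ and half-side $\varepsilon=2^{-C_1m_j}/(4p)$. Since $p\le J$, for every order $i>j$ we have
\begin{equation}\label{eq:fine}
2^{-L_i}\le2^{-\Lambda m_j}\le\varepsilon/4.
\end{equation}
By Step 4 and Lemma~\ref{lem:hide}, applied with $g=g_{s^*}$, there is $y$ with $\mu_y(s^*)=0$. A nonnegative affine function on a cube that vanishes at the center vanishes identically. Thus $\mu_y=0$ on $Q$. Consider any task of level $t$ that has these low settings, the fixed settings of the other trees, and higher-order key vector $s\in Q$. It differs from $f_{s,y}$ only on unvisited sites, so the output of $\Psi$ at $p_{S_u}$ is $F_y(s)$.

We claim that, for either sign $\beta$, every axis-parallel subcube of $Q$ of side $\varepsilon/2$ contains the vector $s$ of such a task with sign $\beta$. By \eqref{eq:fine}, the side belonging to order $i$ contains a dyadic interval of length $2^{-L_i}$. For $j<i\le J$, choose $s_i$ in this interval so that \eqref{eq:valid} holds for $\sigma=(t,u,\beta)$. For $i\le j$, choose any solution of \eqref{eq:valid}. This specifies an element of $\Omega$. The last side contains one of the Cantor sets of $Z$, and hence a preimage $s_\infty$ of this element. The claim follows.

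Choose such a vector $s^-$ for $\beta=-1$ with $\|s^--s^*\|_\infty\le\varepsilon/2$. Consider the cube of side $\varepsilon/2$ that has a corner at $s^-$ and extends, in each coordinate, in a direction in which the affine function $F_y$ does not increase. It lies in $Q$, so it contains such a vector $s^+$ for $\beta=1$. Then $F_y(s^+)\le F_y(s^-)$. The two tasks take the values $t$ and $-t$ at $p_{S_u}$, and
\[
\bigl(t-F_y(s^+)\bigr)+\bigl(F_y(s^-)+t\bigr)\ge2t.
\]
So $\Psi$ has error at least $t$ on one of them.

\medskip
Steps 3--5 prove \eqref{eq:table}. The learners of Step 3 attain the errors as claimed.
\end{proof}

\section{Proof of Theorem~\ref{thm:rates}}\label{a:rates}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
A task family is equicontinuous, so nearest-neighbor prediction from a fine grid shows that $e_{\ICG}(N)\to0$. The rest of (i)--(iii) is necessary by Remark~\ref{rem:trivial} and Theorem~\ref{thm:upper}. Conversely, assume (i)--(iii). If $\gamma(1)=0$, take $\T=\{0\}$. Otherwise, scale so that $\gamma(1)=1$.

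\medskip\noindent\emph{The family.}
List the distinct positive values of the three sequences as $t_1>t_2>\cdots$. The list is finite or tends to $0$. Let $a_\nu$, $r_\nu$, and $c_\nu$ be the first indices at which $\alpha$, $\rho$, and $\gamma$, respectively, are smaller than $t_\nu$. By (ii) and (iii),
\begin{equation}\label{eq:relations2}
a_\nu\le r_\nu\le c_\nu,\qquad r_\nu\le2^{a_\nu}-1,\qquad
c_\nu\ge2\ \Longrightarrow\ r_\nu\ge2\ \Longrightarrow\ a_\nu\ge2.
\end{equation}
Put $k_\nu=c_\nu+1$ and $\eta_\nu=4^{-\nu}t_\nu$. Since $2\eta_{\nu+1}\le\eta_\nu/2$, the intervals $[\eta_\nu,2\eta_\nu]$ are pairwise disjoint.

Level $\nu$ has four trees, with branching $k_\nu$ and pointer code $\pi_\nu(y)=-\eta_\nu(1+y/k_\nu)$. They are a spike row $S^\nu$ of length $k_\nu$, a row of length $c_\nu$, a slim tree of depth $r_\nu$ restricted to integral settings, and a free slim tree of depth $a_\nu$. We take their sites from a countable collection of disjoint sites. The rows of length $c_\nu$ are initial segments of one fixed sequence of sites. All integral trees share one root site, and all free trees share another. No other site is used twice.

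Choose a Cantor set $Z_\nu\subset[\eta_\nu,2\eta_\nu]$. By (F2), map it continuously onto the set of tuples consisting of allowed settings $y_D$ of the four trees and a sign $\beta$. For $z\in Z_\nu$, define
\[
f_z=G_{S^\nu}(y_{S^\nu},\beta t_\nu)+\sum_{D\ne S^\nu}G_D(y_D,z),
\]
where the sum is over the other three trees of level $\nu$. Put $f_0=0$ and $Z=\{0\}\cup\bigcup_\nu Z_\nu$. Then $Z$ is compact. Since $\|f_z\|=t_\nu$ on $Z_\nu$, the map $z\mapsto f_z$ is continuous on $Z$. Hence $\T=\{f_z:z\in Z\}$ is compact.

\medskip\noindent\emph{Upper bounds.}
Each of the following learners obtains a number $s$ and outputs $f_s$. On the task $f_z$, this number is either $z$ or $0$. For $z\in Z_\nu$ the error is accordingly $0$ or $t_\nu$, and for $z=0$ it is $0$.

The in-context learner reads the first $N$ sites of the fixed sequence and adds the responses. If $s=0$ on a task of level $\nu$, then $N<c_\nu$, so $t_\nu\le\gamma(N)$.

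The general agent reads the common root of the free trees. A negative response identifies $\nu$, so the agent can descend the free tree of that level. After a nonnegative response it stays where it is. It lets $s$ be the positive part of the $N$th response. If $s=0$ on a task of level $\nu$, then $N<a_\nu$, so $t_\nu\le\alpha(N)$.

For $e_{\AR}(N,\infty)$, fix a level $\nu_0$. We define a rule $q$ that sends the last query and its response to the next query. Put $q(x,\xi)=x$ if $\xi\ge-\eta_{\nu_0}/2$. If $v$ is an inner node of the integral tree of a level $\nu\le\nu_0$ and $i\in[k_\nu]$, put
\[
q\bigl(p_{(v,1)},\pi_\nu(i)\bigr)=p_{(vi,1)}.
\]
These finitely many arguments are distinct and have second coordinate at most $-\eta_{\nu_0}$. So $q$ is continuous on a closed set, and it extends to a continuous map $\X\times\R\to\X$ by the Tietze theorem.

Start at the common root of the integral trees, iterate $q$, and let $s$ be the positive part of the $N$th response. On levels $\nu\le\nu_0$ this is the descent, and its error is at most $\rho(N)$. On later levels the agent stays at the root, and its error is at most $t_{\nu_0+1}$. Lemma~\ref{lem:relu} gives
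\[
e_{\AR}(N,\infty)\le\max\{\rho(N),t_{\nu_0+1}\},
\]
where $t_{\nu_0+1}=0$ if $\nu_0$ is the last level. Taking the infimum over $\nu_0$ yields $e_{\AR}(N,\infty)\le\rho(N)$.

\medskip\noindent\emph{Lower bounds.}
Suppose that the prescribed error at $N$ equals $t_\nu>0$. Then $N<c_\nu<k_\nu$, and by \eqref{eq:relations2} Lemma~\ref{lem:hide} applies to the four trees of level $\nu$:
\begin{itemize}
\item if $t_\nu=\alpha(N)$, all four satisfy (a), for every agent;
\item if $t_\nu=\rho(N)$, the free tree satisfies (c) and the others satisfy (a), for every ReLU agent;
\item if $t_\nu=\gamma(N)$, the two rows satisfy (a) and the two slim trees satisfy (b), for every in-context learner.
\end{itemize}
Two tasks with the resulting settings and opposite signs have the same run and are at distance $2t_\nu$. The error is therefore at least $t_\nu$. Finally, $e_{\ICR}(N,\infty)=e_{\ICG}(N)$ by Theorem~\ref{thm:upper}.
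\end{proof}

\end{document}
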